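# A second-moment proof of the dimensionality reduction principle for generalized additive models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the conditional mean of a response $Y$, given predictors $X\in[0,1]^J$, is determined by a bounded function $f$ through the link of an exponential family. Let $f^*$ be the additive function with the largest expected log-likelihood. Stone (1986) proved that maximum likelihood over additive splines estimates $f^*$, its components and their derivatives at the optimal univariate rates. A short, self-contained proof of the full theorem is given. It uses one Taylor expansion of the log-likelihood, and its only probabilistic tool is Chebyshev's inequality. The existence and boundedness of $f^*$ are also reproved.

*Key words and phrases.* Additive spline, concavity, exponential family, misspecification, rate of convergence.

## 1. Introduction

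Stone (1986) showed that the rate at which a generalized additive model can be estimated does not depend on the number of predictors. His theorem allows the model to be wrong. The response need not follow the exponential family used for fitting, and the response function $f$ need not be additive. The target is the best additive approximation $f^*$ to $f$. Noncanonical links, unbounded responses and every degree of smoothness $p>1/2$ are covered.

The difficulty is that the log-likelihood must be controlled uniformly over a spline space whose dimension grows with the sample size $n$. The aim of this paper is to obtain that control from the means and variances of two sample averages.

The first average is the score at any good spline approximant of $f^*$. With $N$ knot intervals, its mean has length $O(N^{-p})$ and its total variance is $O(N/n)$, so it accounts for both the bias and the variance of the estimate. The second is a single weighted Gram matrix, which lies below the negative Hessian throughout a neighborhood of $f^*$. Its mean is uniformly positive definite and its total variance is $O(N^2/n)$. Taylor's theorem then gives the existence, uniqueness and rate of the estimate in one step.

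## 2. Statement of results

The setting is that of Stone (1986). Let $e^{\ell(\eta,y)}\nu(dy)$, $\eta\in\mathbb R$, be a family of nondegenerate probability distributions with
$$\ell(\eta,y)=b_1(\eta)y+b_2(\eta).$$
Here $b_1$ and $b_2$ have two continuous derivatives and $b_1'>0$. The mean $b_3=-b_2'/b_1'$ is continuous and strictly increasing. Primes on $\ell$ denote derivatives in $\eta$. It is assumed that $\nu$ is carried by an interval $S$, which therefore contains the range of $b_3$, and that
$$\ell''(\eta,y)<0\qquad\text{for }\eta\in\mathbb R,\ y\in S.\tag{1}$$
The normal, logit, probit, Poisson and gamma models are examples. Note that
$$\ell'(\eta,y)=b_1'(\eta)\,[y-b_3(\eta)].\tag{2}$$

The predictor $X=(X_1,\dots,X_J)$ takes values in $C=[0,1]^J$, and the response $Y$ is real.

**Condition 1.** $X$ has a density $g$ that lies between two positive constants on $C$.

**Condition 2.** $Y\in S$ almost surely.

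**Condition 3.** The function $\mu(x)=E(Y\mid X=x)$ equals $b_3(f(x))$, where $|f|\le T$ for some constant $T$.

**Condition 4.** $E(Y^2\mid X=x)$ is bounded on $C$.

Stone's fourth condition bounds $E(e^{tY}\mid X=x)$ for $|t|\le t_0$. It implies this one, since $t_0^2y^2\le e^{t_0y}+e^{-t_0y}$.

Let $\mathscr A$ be the space of integrable functions of the form
$$a(x)=a_0+\sum_{j=1}^J a_j(x_j),\tag{3}$$
and define the expected log-likelihood by
$$\Lambda(a)=\int_C\ell(a(x),\mu(x))\,g(x)\,dx.$$
By (2), $\ell(\cdot,\mu(x))$ is largest at $f(x)$. Hence $\Lambda(a)$ is well defined in $[-\infty,\infty)$.

**Theorem 1.** *Under Conditions 1 and 3, $\Lambda$ has a maximizer $f^*$ in $\mathscr A$. It is unique up to null sets and essentially bounded, and it equals $f$ almost everywhere when $f\in\mathscr A$.*

Write $f^*$ in the form (3), with constant $f_0^*$ and components $f_j^*$ satisfying $Ef_j^*(X_j)=0$. Fix an integer $q\ge0$, a number $\alpha\in(0,1]$ with $p=q+\alpha>1/2$, and a constant $M_0$. Let $\mathscr H$ consist of the $q$ times differentiable functions $u$ on $[0,1]$ with $|u^{(q)}(t)-u^{(q)}(t')|\le M_0|t-t'|^\alpha$.

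**Condition 5.** Each of $f_1^*,\dots,f_J^*$ belongs to $\mathscr H$.

Fix integers $q'\ge q$ and $-1\le q''<q'$. Divide $[0,1]$ into $N=N_n$ equal intervals, each closed on the left and the last also closed on the right. Let $\mathscr S_N$ consist of the functions that are polynomials of degree at most $q'$ on each interval and, if $q''\ge0$, are of class $C^{q''}$ on $[0,1]$. Their derivatives of order above $q''$ are taken piecewise. Let $\mathscr A_n$ be the linear space of functions (3) with every $a_j\in\mathscr S_N$.

Let $E_n$ denote the average over $n$ independent copies of $(X,Y)$. The estimate $\hat f_n$ maximizes $E_n\ell(a(X),Y)$ over $a\in\mathscr A_n$. Its constant $\hat f_{n0}$ and components $\hat f_{nj}$ are fixed by the empirical constraints $E_n\hat f_{nj}(X_j)=0$. Put $\|a\|^2=Ea^2(X)$ and $\|u\|_j^2=Eu^2(X_j)$. The notation $Z_n=O_{\rm pr}(c_n)$ means that $Z_n/c_n$ is bounded in probability.

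**Theorem 2.** *Assume Conditions 1–5, and let $N\to\infty$ and $N^2/n\to0$. Set $\delta_n^2=N^{-2p}+N/n$. Then $\hat f_n$ exists and is unique with probability tending to one, and*
$$\|\hat f_n-f^*\|^2=O_{\rm pr}(\delta_n^2),\qquad(\hat f_{n0}-f_0^*)^2=O_{\rm pr}(\delta_n^2),$$
$$\|\hat f_{nj}^{(m)}-(f_j^*)^{(m)}\|_j^2=O_{\rm pr}(N^{2m}\delta_n^2)\qquad\text{for }0\le m\le q,\ 1\le j\le J.$$
*In particular, if $N$ has exact order $n^{1/(2p+1)}$, the first two rates are $n^{-2p/(2p+1)}$ and the third is $n^{-2(p-m)/(2p+1)}$.*

The last sentence is Stone's main theorem, and Theorem 1 is also his. For the matching lower bounds see Stone (1982). The weaker moment condition and the freedom in $N$ are by-products and are not claimed as new; compare Huang (1998b, 2001).

Stone's proof first studies the maximizer of $\Lambda$ over $\mathscr A_n$. It then obtains a preliminary rate from exponential inequalities and a covering argument, and sharpens that rate through the likelihood equations in a B-spline basis. It also draws on several lemmas of Stone (1985).

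The simplest later treatment known to me is the more general theory of Huang (1998b, 2001), extended to penalized splines by Huang and Su (2021). It dispenses with the preliminary rate but retains three parts: a concavity argument for the maximizer of $\Lambda$ over $\mathscr A_n$, a second one for the estimate, and a separate theorem on the uniform equivalence of empirical and theoretical norms, proved by chaining in Huang (1998a). For related convex problems, van de Geer (2007) avoids chaining by using symmetrization, contraction and concentration inequalities. The proof in Section 4 has one concavity argument and never introduces the maximizer of $\Lambda$ over $\mathscr A_n$. It uses no norm equivalence theorem and no empirical process inequality.

Most of its individual devices are known. Localization by concavity occurs in the work of Stone and Huang and in Hjort and Pollard (1993). The variance of the score is computed by Stone, and in an orthonormal basis by Huang (2001). The second-moment bound for a Gram matrix is used by Newey (1997) for least squares and by Hirano, Imbens and Ridder (2003) for series logit estimates. Wang, Liu, Liang and Carroll (2011), among others, expand about a spline approximant in correctly specified models. Recovering components by integration is the marginal integration of Linton and Nielsen (1995).

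The contribution here is to make these devices suffice for the whole theorem. Misspecification is handled by applying Bessel's inequality to the mean score. Uniformity of the curvature is handled by the signed weight (15), an elementary one-sided relative of the quadratic bracketing of Spokoiny (2012). The proof of Theorem 1 keeps Stone's idea of replacing bad slices of a function by a good one. Applying that idea to an exact constrained optimum yields a first-order equation, from which global optimality and uniqueness follow together.

## 3. Proof of Theorem 1

Only Conditions 1 and 3 are needed here. From now on $\|\cdot\|_2$ is the $L^2$ norm for Lebesgue measure. In this section $\|\cdot\|_\infty$ is the essential supremum.

Let $Q_ja$ be the function of $x_j$ obtained by integrating $a$ over the other coordinates; if $J=1$, then $Q_1a=a$. The operator $Q_j$ increases neither norm. For $a$ as in (3) we have $Q_ja=a_j-\int a_j+\int a$, and hence
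$$a=\sum_{j=1}^JQ_ja-(J-1)\int a.\tag{4}$$
Conversely, (4) implies additivity. Thus the square integrable additive functions form a closed subspace of $L^2(C)$.

Put
$$D(\eta,x)=[1+\ell(f(x),\mu(x))-\ell(\eta,\mu(x))]\,g(x),\qquad R(a)=\int_CD(a(x),x)\,dx.$$
Then $D$ is positive and convex in $\eta$, and $R$ is a constant minus $\Lambda$.

**Lemma 1.** *There is a constant $K$ such that, for all $\eta\in\mathbb R$ and $x,x'\in C$,*
$$|\eta|\le KD(\eta,x)\qquad\text{and}\qquad D(\eta,x)\le KD(\eta,x').$$

**Proof.** By Condition 1 it suffices to treat $d=D/g$. For $|\eta|\le T+1$, $d$ lies between $1$ and a constant, so both inequalities hold there.

Let $\eta\ge T+1$ and $\Delta=b_3(T+1)-b_3(T)>0$. By (2), the derivative of $d$ in $\eta$ is $d'(\eta,x)=b_1'(\eta)[b_3(\eta)-\mu(x)]$. Convexity gives $d'(\eta,x)\ge b_1'(T+1)\Delta$. Moreover,
$$\frac{d'(\eta,x)}{d'(\eta,x')}=1+\frac{\mu(x')-\mu(x)}{b_3(\eta)-\mu(x')}\le1+\frac{b_3(T)-b_3(-T)}{\Delta}.$$
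Integrating these two bounds from $T+1$ gives the two inequalities. The case $\eta\le-T-1$ is symmetric. ∎

**Proof of Theorem 1.** Fix $B>(2J-1)K^2R(0)$. The set $\mathscr B=\{a\in\mathscr A:\|a\|_\infty\le B\}$ is closed, bounded and convex in $L^2(C)$, and $R$ is convex and continuous on it. By weak compactness, $R$ has a minimizer $a$ in $\mathscr B$. We show that the constraint is inactive.

Write $x=(t,z)$ with $t=x_1$, and let
$$F(t)=\int D(a(t,z),(t,z))\,dz.$$
Since $\int F=R(a)\le R(0)$, there is a $t_1$ such that $F(t_1)\le R(0)$ and $|a(t_1,\cdot)|\le B$ almost everywhere. On the set $\Gamma=\{t:F(t)>KR(0)\}$, replace $a_1(t)$ by $a_1(t_1)$. The new function is still in $\mathscr B$. For $t\in\Gamma$, Lemma 1 shows that the change lowers $F(t)$ to
$$\int D(a(t_1,z),(t,z))\,dz\le KF(t_1)\le KR(0).$$
By minimality, $\Gamma$ is a null set. Using Lemma 1 again,
$$|Q_1a|\le KF\le K^2R(0)\qquad\text{almost everywhere.}$$
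The same bound holds for each $|Q_ja|$, and hence for $|\int a|$. So (4) gives $\|a\|_\infty\le(2J-1)K^2R(0)<B$.

Set $f^*=a$. If $h\in\mathscr A$ is bounded, then $f^*+th\in\mathscr B$ for small $|t|$, and differentiation at $t=0$ gives
$$\int_C\ell'(f^*,\mu)\,h\,g=0.\tag{5}$$
Since $\ell'(f^*,\mu)$ is essentially bounded, truncation of the components and dominated convergence extend (5) to all $h\in\mathscr A$. By (1),
$$\ell(f^*+h,\mu)\le\ell(f^*,\mu)+\ell'(f^*,\mu)\,h,$$
with strict inequality where $h\ne0$. Thus $\Lambda(f^*+h)<\Lambda(f^*)$ unless $h=0$ almost everywhere. Finally, $f$ maximizes the integrand of $\Lambda$ pointwise, so it is the maximizer whenever it belongs to $\mathscr A$. ∎

## 4. Proof of Theorem 2

The hypotheses of Theorem 2 are now in force, and $\|\cdot\|_\infty$ is the ordinary supremum. The letter $M$ denotes constants, not always the same, that do not depend on $n$ or $N$.

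Three classical facts about splines are needed, and proofs are included for completeness. Part (b) is the standard comparison with local Taylor polynomials; compare Lemma 8 of Stone (1985). Part (c) is due to de Boor (1968), and the induction follows Chapter XII of de Boor (1978).

**Lemma 2.** *Let $u\in\mathscr H$.*

(a) *If $h\in\mathscr A_n$, then $\|h\|_\infty\le MN^{1/2}\|h\|_2$.*

(b) *If $s\in\mathscr S_N$ and $0\le m\le q$, then $\|s^{(m)}-u^{(m)}\|_2\le MN^m(\|s-u\|_2+N^{-p})$.*

(c) *Some $s\in\mathscr S_N$ satisfies $\|s-u\|_\infty\le MN^{-p}$.*

**Proof.** All norms on the polynomials $P$ of degree at most $q'$ are equivalent. Rescaling to an interval $I$ of length $1/N$ gives
$$\sup_IP^2\le MN\int_IP^2,\qquad\int_I(P^{(m)})^2\le MN^{2m}\int_IP^2.\tag{6}$$
For (a), apply the first inequality to the pieces of $Q_jh\in\mathscr S_N$ and use (4).

For (b), let $v$ equal, on each knot interval, the Taylor polynomial of $u$ of degree $q$ at the left endpoint. Then $\|v^{(m)}-u^{(m)}\|_\infty\le MN^{m-p}$ for $0\le m\le q$. Apply the second inequality in (6) to $s-v$ and use the triangle inequality.

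For (c), let $\rho_d(w)$ be the uniform distance from $w$ to the splines of degree $d$ and class $C^{d-1}$ with the given knots (step functions if $d=0$). Suppose that $|w(t)-w(t')|\le\lambda|t-t'|^\beta$. Extend $w$ to the right by the constant $w(1)$. Start from the step function $w((\lfloor Nt\rfloor+1)/N)$ and apply $d$ times the moving average $v\mapsto N\int_t^{t+1/N}v$. Each application raises the degree and smoothness by one and adds no knots. The final value at $t$ is an average of values of $w$ on $[t,t+(d+1)/N]$, so
$$\rho_d(w)\le\lambda\,[(d+1)/N]^\beta.\tag{7}$$
If $w\in C^1$ and $d\ge1$, subtract from $w$ an antiderivative of a spline approximant of $w'$ of degree $d-1$. This leaves $\rho_d(w)$ unchanged, so (7) with $\beta=1$ gives $\rho_d(w)\le(d+1)N^{-1}\rho_{d-1}(w')$. Using this $q$ times, and then (7) with $\beta=\alpha$, we get
$$\rho_{q'}(u)\le MN^{-q}\rho_{q'-q}(u^{(q)})\le MN^{-p}.\qquad∎$$

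**Proof of Theorem 2.** Since $p>1/2$,
$$N\delta_n^2=N^{1-2p}+N^2/n\to0.\tag{8}$$
For a vector or matrix $U$, let $|U|^2$ be the sum of its squared entries. If $U$ is a square integrable function of $(X,Y)$, independence gives
$$E|E_nU-EU|^2\le E|U|^2/n.\tag{9}$$
Every probability bound below comes from (9) and Chebyshev's inequality.

Let $\phi$ be a column vector whose entries form a basis of $\mathscr A_n$, orthonormal for Lebesgue measure. Then $\|\theta\cdot\phi\|_2=|\theta|$ and $|\phi(x)|=\sup_{|\theta|=1}\theta\cdot\phi(x)$. By parts (a) and (c) of Lemma 2,
$$\sup_x|\phi(x)|^2\le MN\qquad\text{and}\qquad\|f_n-f^*\|_\infty\le MN^{-p}\tag{10}$$
for some nonrandom $f_n\in\mathscr A_n$. Define
$$L(\theta)=E_n\,\ell\big(f_n(X)+\theta\cdot\phi(X),\,Y\big).$$
By (1) and Condition 2, $L$ is almost surely concave.

Two bounds will be proved at the end of the section. The first is
$$|\nabla L(0)|=O_{\rm pr}(\delta_n).\tag{11}$$
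The second is that, for some constants $c,\kappa>0$, with probability tending to one,
$$-\nabla^2L(\theta)\succeq cI\qquad\text{for all }|\theta|\le\kappa N^{-1/2}.\tag{12}$$
Here $\succeq$ is the usual order on symmetric matrices.

*The estimate.* Let $\hat\theta$ maximize $L$ over the ball in (12). When (12) holds, Taylor's theorem gives
$$0\le L(\hat\theta)-L(0)\le|\nabla L(0)|\,|\hat\theta|-\tfrac c2|\hat\theta|^2.$$
Therefore
$$|\hat\theta|\le\tfrac2c|\nabla L(0)|=O_{\rm pr}(\delta_n).\tag{13}$$
By (8), $\hat\theta$ is interior to the ball with probability tending to one. It is then a strict local maximizer by (12), and so the unique global maximizer by concavity. Thus $\hat f_n=f_n+\hat\theta\cdot\phi$. By (10) and (13), the error $e=\hat f_n-f^*$ satisfies $\|e\|_2=O_{\rm pr}(\delta_n)$.

*The components.* Bessel's inequality gives $|E\phi|=|\int g\phi|\le\|g\|_2$, so $|E_n\phi|=O_{\rm pr}(1)$ by (9) and (10). By the Cauchy–Schwarz inequality,
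$$|E_nh|\le|E_n\phi|\,\|h\|_2\qquad\text{for all }h\in\mathscr A_n.\tag{14}$$
Each of $e,Q_1e,\dots,Q_Je$ is the sum of a member of $\mathscr A_n$ with $L^2$ norm at most $|\hat\theta|$ and a function bounded by $MN^{-p}$. By (13) and (14), their $L^2$ norms and sample means are all $O_{\rm pr}(\delta_n)$.

Now $\hat f_{nj}-f_j^*$ differs from $Q_je$ by a constant, and $E_n\hat f_{nj}=0$. Hence
$$\hat f_{nj}-f_j^*=Q_je-E_nQ_je-E_nf_j^*,\qquad\hat f_{n0}-f_0^*=E_ne+\sum_{j=1}^JE_nf_j^*.$$
By (9), $E_nf_j^*=O_{\rm pr}(n^{-1/2})$. It follows that $\|\hat f_{nj}-f_j^*\|_2$ and $|\hat f_{n0}-f_0^*|$ are $O_{\rm pr}(\delta_n)$. Lemma 2(b) then gives
$$\|\hat f_{nj}^{(m)}-(f_j^*)^{(m)}\|_2=O_{\rm pr}(N^m\delta_n)\qquad\text{for }0\le m\le q.$$
By Condition 1, $\|\cdot\|$ and $\|\cdot\|_j$ are at most $M\|\cdot\|_2$. All the conclusions of the theorem thus follow from (11) and (12).

*Proof of (11).* We have $\nabla L(0)=E_nU$ with $U=\ell'(f_n(X),Y)\phi(X)$. The functions $f_n$ are uniformly bounded, so $E|U|^2\le MN$ by (2), (10) and Condition 4. Since $\ell'$ is affine in $y$ and the entries of $\phi$ are additive, (5) gives
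$$EU=\int_C[\ell'(f_n,\mu)-\ell'(f^*,\mu)]\,g\,\phi.$$
Bessel's inequality and the mean value theorem yield
$$|EU|\le\big\|[\ell'(f_n,\mu)-\ell'(f^*,\mu)]\,g\big\|_2\le MN^{-p}.$$
By (9), $E|\nabla L(0)|^2\le M(N^{-2p}+N/n)$, which proves (11).

*Proof of (12).* For $\varepsilon>0$ put
$$W=-\ell''(f^*(X),Y)-\varepsilon(1+|Y|).\tag{15}$$
This weight may be negative, but only its conditional mean needs to be positive. By Condition 4, $EW^2<\infty$ and
$$E(W\mid X=x)\ge-\ell''(f^*(x),\mu(x))-M\varepsilon,$$
where $M$ does not depend on $\varepsilon$. The points $(f^*(x),\mu(x))$ lie in a compact subset of $\mathbb R\times S$, on which $-\ell''$ has a positive minimum. We can therefore fix $\varepsilon,c>0$ such that
$$E(W\mid X=x)\,g(x)\ge2c\qquad\text{for }x\in C.\tag{16}$$

The functions $b_1''$ and $b_2''$ are uniformly continuous on bounded intervals. So there is a constant $\tau>0$ such that
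$$-\ell''(\eta,Y)\ge W\qquad\text{whenever }|\eta-f^*(X)|\le\tau.$$
By (10), there is a $\kappa>0$ such that, for large $n$, $\|f_n+\theta\cdot\phi-f^*\|_\infty\le\tau$ whenever $|\theta|\le\kappa N^{-1/2}$. For all these $\theta$ simultaneously,
$$-\nabla^2L(\theta)=E_n\big[-\ell''(f_n+\theta\cdot\phi,Y)\,\phi\phi^{\mathsf T}\big]\succeq E_nV,\qquad V=W\phi(X)\phi(X)^{\mathsf T}.$$
The matrix $V$ does not depend on $\theta$. By (16) and orthonormality, $EV\succeq2cI$. Also $|V|=|W|\,|\phi(X)|^2\le MN|W|$, so (9) gives
$$\Pr(|E_nV-EV|>c)\le MN^2/n\to0.$$
Since $|\cdot|$ dominates the operator norm, $E_nV\succeq cI$ outside this event. This establishes (12), and with it Theorem 2. ∎
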